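\documentclass[11pt,reqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Robl}{R^{\mathrm{obl}}_T}
\newcommand{\Rad}{R^{\mathrm{ad}}_T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\title{Linear Bandits on the Nuclear Norm Ball:\\ Oblivious Adversaries Are Polynomially Weaker}
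\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-regret bounds that mirror descent gives for linear bandits hold whether or not the adversary reacts to the player. We show that this robustness can cost a polynomial factor in the dimension. On the nuclear norm ball of $d\times d$ matrices and on the spectrahedron (Bandit PCA), we give an efficient algorithm with pseudo-regret $\tO(d^{5/4}\sqrt T)$ against every loss sequence fixed in advance. This rate is optimal up to logarithmic factors. The best previous bound was $\tO(d^{3/2}\sqrt T)$, which cannot be improved against adaptive adversaries. Hence there is a norm ball of dimension $n$ whose minimax pseudo-regret at long horizons is $\tilde\Theta(n^{5/8}\sqrt T)$ for oblivious adversaries and $\tilde\Theta(n^{3/4}\sqrt T)$ for adaptive ones. The algorithm uses a barrier to decide where to explore, and removes most of the barrier's regret with a stack of preconditioned power iterations.
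\end{abstract}

\section{Introduction}
In the linear bandit problem on a compact convex set $\cK\subset\R^n$, a player selects $a_t\in\cK$ in rounds $t=1,\dots,T$ and learns only the number $\ip{c_t}{a_t}$. The loss vectors satisfy $|\ip{c_t}{a}|\le1$ for all $a\in\cK$, and performance is measured by
\begin{equation}\tag{Pseudo-Regret}
\bar R_T\triangleq\max_{a\in\cK}\ \E\sum_{t=1}^T\ip{c_t}{a_t-a}.
\end{equation}
The adversary is \emph{oblivious} if it fixes $c_1,\dots,c_T$ before the game. It is \emph{adaptive} if $c_t$ may depend on $a_1,\dots,a_{t-1}$ and on private randomness. We write $\Robl(\cK)\le\Rad(\cK)$ for the two minimax values of $\bar R_T$. In both, the comparator is chosen outside the expectation.

A central question is how the shape of $\cK$ determines these values, and which algorithms attain them. The rate $\tO(n\sqrt T)$ is always achievable \cite{BCK12}. It drops to $\tO(\sqrt{nT})$ on the simplex and on $\ell_p$ balls with $p\le 2$ \cite{BC12,BCK12,BCL18}. Kerdreux, Roux, d'Aspremont and Pokutta \cite{KRAP21} reached the same rate on a family of strongly convex sets, and questioned whether mirror descent with a barrier is the best way to exploit curvature.

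That question makes sense for every action set. The bounds above all come from mirror descent analyzed one round at a time, so they are really bounds on $\Rad$. With full information little is lost in this way: the two adversaries are equally strong, and mirror descent is nearly optimal in great generality \cite{SST11}.

We show that under bandit feedback a polynomial factor can be lost. This happens on the matrix versions of the simplex and of the $\ell_1$ ball,
\[
\cS_d\triangleq\{X\in\R^{d\times d}: X\succeq0,\ \tr X=1\},\qquad
\cB_d\triangleq\{X\in\R^{d\times d}:\tr\sqrt{X^\top X}\le1\}.
\]
The nuclear norm ball $\cB_d$ is the endpoint $p=1$ of the strongly convex Schatten balls. The problem on the spectrahedron $\cS_d$, with rank-one actions, is known as Bandit PCA.

\paragraph{Related Work.}
Kot{\l}owski and Neu \cite{KN19} introduced Bandit PCA. They proved the upper bound $\mathcal O(d^{3/2}\sqrt{T\ln T})$, valid against adaptive adversaries, and a lower bound $\tilde\Omega(d\sqrt T)$. Blanchard, Ostrovskii and Saha \cite{BOS26} showed that the minimax pseudo-regret for gains of rank $r$ is $\tilde\Theta(r\sqrt{dT})$, hence $\tilde\Theta(d^{3/2}\sqrt T)$ without a rank constraint. Their lower bound uses an adaptive adversary. For oblivious adversaries these works leave the exponent of $d$ between $1$ and $3/2$.

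For a \emph{fixed} reward matrix, adaptive measurements and noisy power iterations are known to help \cite{LH21,HHK21}. These methods query the same matrix repeatedly, which is impossible when the matrix changes arbitrarily. Even with full information, Oja's online power iteration \cite{Oja82} with a fixed real step can have linear regret against an oblivious adversary \cite{Lin26}, although nearly optimal regret is possible with linear memory \cite{Mem26}.

We borrow several tools. The law of our complex step size and its analysis by Hirschman's inequality \cite{Hir52} follow the proof of the multivariate Golden--Thompson inequality by Sutter, Berta and Tomamichel \cite{SBT17}. The log-determinant barrier and its loss estimator are from \cite{KN19}. Bonuses that create negative regret appear in \cite{LLWZ20,ZL22}, and a monotone matrix bonus in \cite{LTWW24}. Stacking learners against an oblivious adversary has been used in memory-bounded prediction \cite{PZ23}.

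\paragraph{Contribution.}
\begin{enumerate}
\item Our main result, Theorem \ref{th:upper}, is an algorithm with pseudo-regret $\tO(d^{5/4}\sqrt T)$ on $\cS_d$ and on $\cB_d$ against every oblivious adversary. It plays only rank-one matrices.
\item This determines the oblivious minimax rate of Bandit PCA without rank constraint at every horizon:
\[
\Robl(\cS_d)=\tilde\Theta\big(\min\{T,\ (dT)^{2/3},\ d^{5/4}\sqrt T\}\big).
\]
\item It also shows that $\Rad(\cK)/\Robl(\cK)$ can be polynomial in the dimension (Corollary \ref{cor:main}). To our knowledge, no such separation was known for the pseudo-regret of linear bandits. In particular, no choice of barrier, sampling scheme and estimator makes the usual mirror descent bound optimal on these sets against oblivious adversaries.
\end{enumerate}
The new part is the upper bound. The lower bounds needed for items 2 and 3 adapt the hidden linear map of Rajaraman and Han \cite{RH26} and the shrinking subspace of \cite{BOS26}. We prove them in the form we need, which allows all actions of $\cS_d$ and $\cB_d$.

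\paragraph{Outline.}
Section \ref{sec:prelim} collects analytic tools. Section \ref{ssec:algo} describes the algorithm, Section \ref{ssec:main} gives the main results, and Section \ref{ssec:lemmas} proves the lemmas behind them. Appendix \ref{app:lower} contains the lower bounds.

\paragraph{Notations.}
We assume $d,T\ge2$ and set $\Lambda\triangleq\ln(dT)\ge1$. The letters $c,C$ denote positive universal constants, a tilde on $\mathcal O,\Omega,\Theta$ hides powers of $\Lambda$, and $x_+=\max\{x,0\}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $u^*$ for the conjugate transpose, and $\ip{M}{X}=\tr(M^\top X)$. We work with the \emph{gains} $M_t=-c_t$. They satisfy $\|M_t\|\le1$, and on $\cS_d$ we may take them symmetric. The centered circular complex Gaussian with covariance $Q$ is $\mathcal{CN}(0,Q)$. Densities on the unit circle are relative to the uniform probability.

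A \emph{random eigenpair} of $P=\sum_k\lambda_ke_ke_k^\top\in\cS_d$ equals $(\lambda_k,e_k)$ with probability $\lambda_k$, where $(e_k)$ is an orthonormal eigenbasis. A \emph{density matrix} is a complex matrix $W\succeq0$ of trace one. To \emph{play} $W$ is to play $ee^\top$ for a random eigenpair of $\re W\in\cS_d$. The observed gain $y_t$ then lies in $[-1,1]$ and has mean $\ip{M_t}{W}$.

\section{Preliminaries}\label{sec:prelim}
The reward of a power iteration is governed by the growth of its iterate. We will bound this growth from below by treating the step size as a complex variable. We use the following form of the three-lines theorem \cite{Hir52}, \cite[Lemma 1.3.8]{Gra14}.

\begin{lemma}[Hirschman's Inequality]\label{lem:hirschman}
For every complex polynomial $f$ and $0<\theta<1$,
\[
\ln|f(\theta)|\le\frac{\sin\pi\theta}{2}\int_\R\Big[\frac{\ln|f(\ii\tau)|}{\cosh\pi\tau-\cos\pi\theta}+\frac{\ln|f(1+\ii\tau)|}{\cosh\pi\tau+\cos\pi\theta}\Big]d\tau .
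\]
\end{lemma}

Let $\beta(\tau)\triangleq\frac{\pi}{2(\cosh\pi\tau+1)}$. This is the logistic density with mean $0$ and variance $1/3$.

\begin{lemma}[Growth at a Complex Step]\label{lem:growth}
Let $f$ be a random polynomial with bounded degree and coefficients. Assume that $f(0)=1$ and that, for some $S\geq0$, $\E|f(\ii y)|^2\le e^{Sy^2}$ for all $y\in\R$. If $\eta>0$ and $\tau\sim\beta$ is independent of $f$, then
\[
\E\ln|f(\eta(1+\ii\tau))|\ge\eta\re\E f'(0)-\eta^2S/3 .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:hirschman} to $z\mapsto f(\eta z)$ and take expectations. Fubini's theorem applies because $(\ln|f(z)|)_+$ is at most a constant times $\ln(2+|z|)$. The left side is $\theta\eta\re\E f'(0)+\mathcal O(\theta^2)$. By Jensen's inequality, $\E\ln|f(\ii\eta\tau)|\le S\eta^2\tau^2/2$ for each fixed $\tau$. So the first term on the right is at most
\[
\frac{\pi\theta}{2}\cdot\frac{S\eta^2}{2}\int_\R\frac{\tau^2\,d\tau}{\cosh\pi\tau-1}=\frac{\theta S\eta^2}{3},
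\]
the integral being $4/(3\pi)$. The ratio of the second kernel to $\theta\beta(\tau)$ tends to $1$ uniformly in $\tau$ as $\theta\to0$. Divide by $\theta$ and let $\theta\to0$.
\end{proof}

With bandit feedback, the iterate is not a polynomial in the step size. The next lemma will let us compare it with one that is.

\begin{lemma}[Comparison of Random Phases]\label{lem:phase}
Let $m\in\C$ with $|m|<2$. Let $Z$ and $\omega/2$ lie on the unit circle, with densities $1+\frac12\re(m\bar z)$ and $1+\re z$. Then $\E[4Z]=m$ and $\E\omega=1$. Moreover, for every continuous subharmonic $\varphi:\C\to\R$,
\[
\E\varphi(4Z)\ge\E\varphi(\omega m).
\]
\end{lemma}
\begin{proof}
Integration gives $\E Z=m/4$, $\E\omega=1$ and $\E\omega^k=0$ for $k\ge2$. The point $a=\omega m/4$ has modulus $|m|/2<1$. By subharmonicity, $\varphi(4a)$ is at most the average of $\varphi(4z)$ over the unit circle against the Poisson kernel $1+2\re\sum_{k\ge1}(a\bar z)^k$. The expectation of this kernel over $\omega$ is $1+\frac12\re(m\bar z)$, the density of $Z$.
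\end{proof}

We will explore along the eigenvectors of a matrix $P_t$, and use a preconditioner $Q_t$ to shorten the steps in rarely explored directions.

\begin{definition}[Admissible Sequence]\label{def:adm}
A sequence $(P_t,Q_t)$ of pairs of real positive definite matrices is \emph{admissible} if
\[
P_t\in\cS_d,\qquad I\preceq Q_1\preceq Q_2\preceq\cdots,\qquad Q_t^{-1}\preceq d\Lambda P_t .
\]
We then write $\|x\|_t^2\triangleq x^*Q_t^{-1}x$. Since $Q_t\succeq I$, we have $|Q_t^{-1}x|\le\|x\|_t$.
\end{definition}

To build such sequences we use a maximum of two positive definite matrices,
\[
H\vee P^{-1}\triangleq P^{-1/2}\max\{I,P^{1/2}HP^{1/2}\}P^{-1/2},
\]
where $\max\{I,\cdot\}$ acts on eigenvalues.

\begin{lemma}[Matrix Maximum]\label{lem:max}
Let $H'=H\vee P^{-1}$ and $E=P^{1/2}(H'-H)P^{1/2}$. Then $H'\succeq P^{-1}$, $0\preceq E\preceq I$ and $\tr E\le\ln\det H'-\ln\det H$.
\end{lemma}
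\begin{proof}
The first claim is immediate. If $P^{1/2}HP^{1/2}$ has eigenvalues $h_k$, then $E$ has eigenvalues $(1-h_k)_+$. The difference of log-determinants is $\sum_k(-\ln h_k)_+\geq\sum_k(1-h_k)_+$.
\end{proof}

\section{Pseudo-Regret Bounds against Oblivious Adversaries}

\subsection{Mirror Descent Corrected by Power Iterations}\label{ssec:algo}
We first explain the rate, ignoring logarithms. Suppose that a fraction $\gamma$ of the rounds is spent on exploration, and let
\[
\sigma\triangleq\sqrt{T/\gamma}.
\]
Mirror descent estimates the whole gain matrix, and its iterates $P_t$ have regret $d^{3/2}\sigma$. This is too much for exploitation, but exploring according to $P_t$ costs only $\gamma d^{3/2}\sigma$. A power iteration needs only the product of the gain matrix with one vector. We will see that it removes a constant fraction of the regret of its baseline, at an additive cost $d\sigma$. Logarithmically many such iterations, each using the previous one as its baseline, leave regret $d\sigma$. The two costs balance at $\gamma=d^{-1/2}$, where both equal $d^{5/4}\sqrt T$.

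Algorithm \ref{algo:main} is the mirror descent part. Its parameters are
\begin{equation}\label{eq:param}
J=\lceil129\Lambda\rceil,\qquad\gamma=\frac1{J\sqrt d},\qquad\mu=\frac\sigma T,\qquad\kappa=\frac1{128\sqrt d\,\sigma\Lambda}.
\end{equation}
It uses the Bregman divergence of $-\ln\det$, namely $D(U,P)=\tr(P^{-1}U)-\ln\det(P^{-1}U)-d$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Initialize:} $P_1=I/d$ and $H_0=dI$.\;
\For{$t=1,\dots,T$}{
$H_t\gets H_{t-1}\vee P_t^{-1}$ and $Q_t\gets I+H_t/(d\Lambda)$. Draw $\xi_t\sim\mathrm{Ber}(\gamma)$.\;
\eIf{$\xi_t=1$}{
Draw two independent random eigenpairs $(\lambda,e)$ and $(\lambda',e')$ of $P_t$.\;
Let $s$ be a uniform sign if $e\ne e'$, and $s=1$ otherwise.\;
Play the orthogonal projector onto $e+se'$ and observe $y_t$.\;
$\hat M_t\gets\dfrac{sy_t}{2\gamma\lambda\lambda'}(ee'^\top+e'e^\top)$.\;
}{
Run one round of Algorithm \ref{algo:corr} with input $(P_t,Q_t)$, and set $\hat M_t\gets0$.\;
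}
$G_t\gets\kappa\hat M_t+\frac14(H_t-H_{t-1})$.\;
$P_{t+1}\gets\argmin\{D(P,P_t)-\ip{G_t}{P}:\ P\in\cS_d,\ P\succeq\mu I\}$.\;
}
\caption{Corrected Bandit Mirror Descent on $\cS_d$}\label{algo:main}
\end{algorithm}

Algorithm \ref{algo:corr} runs $J$ power iterations, called \emph{levels}. Each level modifies the density matrix of the level below through the map
\[
\Phi(u,V)\triangleq uu^*+(1-|u|^2)V .
\]
This is a density matrix whenever $V$ is one and $|u|\le1$, and
\begin{equation}\label{eq:Phi}
\ip{M}{\Phi(u,V)}=\ip MV+u^*\big(M-\ip MV I\big)u .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$J\ge1$, $0<\gamma\le1/J$, and an admissible sequence $(P_t,Q_t)$ revealed online.}
\textbf{Initialize:} $\eta=1/(d\sigma)$. For $j\le J$, set $\bar p^j_0=0\in\C^d$ and $\zeta_j=\eta(1+\ii\tau_j)$, with independent $\tau_j\sim\beta$.\;
\For{each round $t$}{
$W_t^0\gets P_t$.\;
\For{$j=1,\dots,J$}{
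$p_t^j\gets\bar p_{t-1}^j+g_t^j$ with $g_t^j\sim\mathcal{CN}(0,Q_t/(dT))$, and $\bar p_t^j\gets p_t^j$.\;
$N_t^j\gets1+\|p_t^j\|_t^2$,\quad $u_t^j\gets Q_t^{-1}p_t^j/(N_t^j)^{1/2}$,\quad $W_t^j\gets\Phi(u_t^j,W_t^{j-1})$.\;
}
Draw $j_t$, equal to each of $1,\dots,J$ with probability $\gamma$ and to $0$ otherwise.\;
Draw a random eigenpair $(\lambda_t,e_t)$ of $P_t$.\;
\eIf{$j_t=0$}{Play $W_t^J$.\;}{
Set $j=j_t$ and draw $s_t$ uniformly on the unit circle.\;
Play $\Phi\big((u_t^j+s_te_t)/2,\,W_t^{j-1}\big)$ and observe $y_t$.\;
Draw $\chi_t\in\{-1,1\}$ with mean $y_t$, and set $Z_t\gets\chi_ts_t$.\;
$\bar p_t^j\gets p_t^j+\zeta_j\dfrac{(N_t^j)^{1/2}}{\gamma\lambda_t}\,4Z_t\,e_t$.\;
}
}
\caption{Stack of Power Iterations}\label{algo:corr}
\end{algorithm}

Here $\bar p_t^j$ denotes the state after the update, not a complex conjugate. We have $|u_t^j|<1$ by Definition \ref{def:adm}, so all plays are well defined. By Lemma \ref{lem:max}, the sequence produced by Algorithm \ref{algo:main} is admissible, and so is each of its subsequences. The matrix $P_{t+1}$ is diagonal in an eigenbasis of $P_t^{-1}-G_t$. A round therefore costs a constant number of eigendecompositions, a scalar search for the multiplier of the trace constraint, and $\mathcal O(d^3+Jd^2)$ further operations.

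\subsection{Main Result}\label{ssec:main}

\begin{theorem}[Upper Bound against Oblivious Adversaries]\label{th:upper}
For $d,T\ge2$ and $\cK\in\{\cS_d,\cB_d\}$,
\[
\Robl(\cK)\le C\min\big\{T,\ (d\Lambda T)^{2/3},\ d^{5/4}\Lambda^{5/2}\sqrt T\big\}.
\]
The bound is attained with actions of rank at most one.
\end{theorem}
\begin{proof}
Consider first $\cS_d$. Every algorithm has $\bar R_T\le2T$. Fix the gains, and let $vv^\top$ be an optimal comparator, with $v\in\R^d$ a unit vector.

For the second bound we may assume $T\ge(d\Lambda)^2$. Run Algorithm \ref{algo:corr} alone, with $P_t=I/d$, $Q_t=I$, $J=1$ and $\gamma=(d\Lambda)^{2/3}T^{-1/3}$. Corollary \ref{cor:stack} with $q=1$ gives
\[
\bar R_T\le2\gamma T+15d\sigma\Lambda=17(d\Lambda T)^{2/3}.
\]

For the third bound, use the parameters \eqref{eq:param}, so that $d\sigma=d^{5/4}\sqrt{JT}$. If $\mu d>1/2$, then $2T\le4d\sigma$ and we are done. Otherwise run Algorithm \ref{algo:main} and set
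\begin{equation}\label{eq:r0}
r_0\triangleq\sum_{t=1}^T(1-\xi_t)\ip{M_t}{vv^\top-P_t},\qquad q\triangleq v^\top Q_Tv .
\end{equation}
In a round with $\xi_t=1$, the mean action is $P_t$. The expected regret of these rounds is therefore $\frac\gamma{1-\gamma}\E r_0\le2\gamma\,\E(r_0)_+$.

The gains are fixed, and Algorithm \ref{algo:main} ignores the observations of Algorithm \ref{algo:corr}. So the whole sequence $(\xi_t,P_t,Q_t)_{t\le T}$ is independent of the random seeds of Algorithm \ref{algo:corr}. Condition on this sequence and apply Corollary \ref{cor:stack} to the rounds with $\xi_t=0$. This yields
\[
\bar R_T\le\E\Big[\big((1-1/q)^J+(J+2)\gamma\big)(r_0)_+\Big]+15Jd\sigma\Lambda .
\]
We have $(J+2)\gamma\le2/\sqrt d$. On the event of Lemma \ref{lem:dichotomy}, either $r_0\le0$, or both $r_0\le512d^{3/2}\sigma\Lambda^2$ and $(1-1/q)^J\le e^{-\Lambda}\le1/\sqrt d$. The complement of that event has probability at most $3/(dT)$, and the integrand is always at most $6T$. Hence
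\[
\bar R_T\le1536\,d\sigma\Lambda^2+9+15Jd\sigma\Lambda\le Cd^{5/4}\Lambda^{5/2}\sqrt T .
\]

For $\cB_d$, write $W\in\cS_{2d}$ in $d\times d$ blocks. The map $W\mapsto2W_{12}$ sends the projector onto a unit vector $(x,y)$ to $2xy^\top$, so it maps $\cS_{2d}$ onto $\cB_d$. The symmetric matrix $\tilde M=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ satisfies $\|\tilde M\|=\|M\|$ and $\ip{\tilde M}W=\ip M{2W_{12}}$. Any algorithm on $\cS_{2d}$ thus gives an algorithm on $\cB_d$ with the same pseudo-regret.
\end{proof}

The following lower bounds are proved in Appendix \ref{app:lower}. For rank-one actions on $\cS_d$, the adaptive one is due to \cite{BOS26}, up to logarithmic factors.

\begin{theorem}[Lower Bounds]\label{th:lower}
For $d\ge3$ and $T\geq 2$,
\[
\Robl(\cS_d)\ge\frac c\Lambda\min\{T,\ (dT)^{2/3},\ d^{5/4}\sqrt T\},\qquad
\Rad(\cS_d)\ge\frac c\Lambda\min\{T,\ d^{3/2}\sqrt T\}.
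\]
The same bounds hold for $\cB_d$ when $T\ge d^{11/2}$.
\end{theorem}

\begin{corollary}[Minimax Rates and Separation]\label{cor:main}
Let $d\ge3$. Then $\Robl(\cS_d)=\tilde\Theta(\min\{T,(dT)^{2/3},d^{5/4}\sqrt T\})$. For the ball $\cB_d$, of dimension $n=d^2$, and $T\ge d^{11/2}$,
\[
\Robl(\cB_d)=\tilde\Theta(n^{5/8}\sqrt T),\qquad\Rad(\cB_d)=\tilde\Theta(n^{3/4}\sqrt T).
\]
At $T=d^6$, both sets satisfy $\Rad/\Robl\ge c\,d^{1/4}/\ln^{7/2}d$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:upper} and \ref{th:lower}. The upper bound on $\Rad(\cB_d)$ follows from the bound $\Rad(\cS_{2d})=\mathcal O(d^{3/2}\sqrt{T\ln T})$ of \cite{KN19} and the reduction above.
\end{proof}

\begin{remark}
The usual mirror descent guarantee \cite[Theorem 5.5]{BC12}, as applied in \cite{BCL18,KN19,KRAP21}, bounds a stability term in each round, conditionally on the past and uniformly over the loss vector. Such a guarantee also holds against adaptive adversaries. On $\cS_d$ and $\cB_d$ it is therefore $\tilde\Omega(d^{3/2}\sqrt T)$ at long horizons, whatever the barrier and the unbiased estimator.
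\end{remark}

\subsection{Technical Lemmas}\label{ssec:lemmas}
Lemmas \ref{lem:explore} and \ref{lem:level} and Corollary \ref{cor:stack} concern Algorithm \ref{algo:corr} alone. It is run for $T'\le T$ rounds, renumbered $1,\dots,T'$, with deterministic gains and a deterministic admissible sequence. We fix a unit vector $v\in\R^d$ and a number $q\ge v^\top Q_{T'}v$, and we set
\[
r_j\triangleq\E\sum_{t=1}^{T'}\ip{M_t}{vv^\top-W_t^j},\qquad A_t^j\triangleq M_t-\ip{M_t}{W_t^{j-1}}I .
\]
The matrix $A_t^j$ is real symmetric and $\|A_t^j\|\le2$. By \eqref{eq:Phi},
\begin{equation}\label{eq:rj}
r_{j-1}=\E\sum_tv^\top A_t^jv,\qquad r_{j-1}-r_j=\E\sum_t(u_t^j)^*A_t^ju_t^j .
\end{equation}
We write $\E_t$ for the expectation given everything drawn before $j_t$.

\begin{lemma}[One Exploration Round]\label{lem:explore}
Condition on everything drawn before $j_t$, and on $j_t=j\ge1$. The mean of the density matrix played is $\frac14W_t^j+\frac14P_t+\frac12W_t^{j-1}$. Given also $(\lambda_t,e_t)$, the variable $Z_t$ has density $1+\frac12\re(m_t\bar z)$, where $m_t=e_t^\top A_t^ju_t^j$ and $|m_t|<2$.
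\end{lemma}
\begin{proof}
Write $u=u_t^j$ and $V=W_t^{j-1}$. Since $\E s_t=0$ and $\E e_te_t^\top=P_t$, the mean is
\[
\tfrac14(uu^*+P_t)+\big(1-\tfrac14(|u|^2+1)\big)V=\tfrac14\Phi(u,V)+\tfrac14P_t+\tfrac12V .
\]
By \eqref{eq:Phi}, the mean of $\chi_t$ given $e_t$ and $s_t=s$ is $\psi(s)=\psi_0+\frac12\re(m_t\bar s)$, where $\psi_0$ does not depend on $s$. So $\chi_ts_t$ has density $\frac12(1+\psi(z))+\frac12(1-\psi(-z))=1+\frac12\re(m_t\bar z)$. Finally, $|m_t|\le2|u|<2$.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}[Progress of One Level]\label{lem:level}
For $1\le j\le J$,
\[
r_j\le r_{j-1}-\frac{(r_{j-1})_+}{q}+15\,d\sigma\Lambda .
\]
\end{lemma}
\begin{proof}
We may assume $q=v^\top Q_{T'}v$. Drop the index $j$ from $p,\bar p,g,N,u,A$ and $\zeta$. Let $\bar N_t=1+\|\bar p_t\|_t^2$ and $\bar N_0=1$. We bound $\E\ln\bar N_{T'}$ from above and from below. Admissibility gives, for every eigenpair $(\lambda,e)$ of $P_t$,
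\begin{equation}\label{eq:eig}
\|e\|_t^2\le d\Lambda\lambda .
\end{equation}

\emph{Step 1: growth implies reward.} Since $Q_t$ is nondecreasing and $\E\|g_t\|_t^2=1/T$, the conditional mean of $N_t$ before $g_t$ is drawn is at most $\bar N_{t-1}+1/T$. By Jensen's inequality, $\E\ln N_t\le\E\ln\bar N_{t-1}+1/T$. Lemmas \ref{lem:explore} and \ref{lem:phase} and \eqref{eq:eig} give
\[
\E_t[\bar p_t-p_t]=\zeta\sqrt{N_t}\,A_tu_t,\qquad
\E_t\|\bar p_t-p_t\|_t^2=\frac{16|\zeta|^2N_t}\gamma\sum_{(\lambda,e)}\frac{\|e\|_t^2}{\lambda}\le\frac{16|\zeta|^2d^2\Lambda}\gamma N_t ,
\]
where the sum runs over the $d$ eigenpairs of $P_t$. As $Q_t^{-1}p_t=\sqrt{N_t}\,u_t$ and $\re\zeta=\eta$, we obtain
\[
\E_t\bar N_t\le N_t\big(1+2\eta\,u_t^*A_tu_t+16|\zeta|^2d^2\Lambda/\gamma\big).
\]
Apply Jensen's inequality and $\ln(1+x)\le x$, and sum over $t$. With \eqref{eq:rj}, $\E|\zeta|^2=\frac43\eta^2$ and $\eta^2d^2T/\gamma=1$, this gives
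\begin{equation}\label{eq:up}
\E\ln\bar N_{T'}\le2\eta(r_{j-1}-r_j)+1+\tfrac{64}3\Lambda .
\end{equation}

\emph{Step 2: comparison with a linear recursion.} Let $\omega_1,\dots,\omega_{T'}$ be independent copies of the variable $\omega$ of Lemma \ref{lem:phase}, independent of the algorithm. We regard $\omega_t$ as drawn together with $j_t$. Define
\[
B_t\triangleq\omega_t\frac{\mathbf 1\{j_t=j\}}{\gamma\lambda_t}e_te_t^\top A_t,\qquad U_t(z)\triangleq I+zB_tQ_t^{-1},
\]
so that $\E_tB_t=A_t$. Consider the recursion
\begin{equation}\label{eq:linear}
\tilde p_t=U_t(\zeta)(\tilde p_{t-1}+g_t),\qquad\tilde p_0=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:compare}
\E\ln\bar N_{T'}\ge\E\ln\big(1+\|\tilde p_{T'}\|_{T'}^2\big).
\end{equation}

Realize the algorithm with an independent seed for each level and each round. The seed of level $k$ in round $t$ generates $s_t$, the action and $\chi_t$ if $j_t=k$, and is otherwise unused. Let $\mathcal G$ be generated by all the variables $j_t,(\lambda_t,e_t),g_t^k,\zeta_k$ and by all the seeds of the levels below $j$. Because the gains are deterministic, no level is influenced by a higher one. So the whole sequence $A_1,\dots,A_{T'}$ is $\mathcal G$-measurable, while the seeds of level $j$ are independent of $\mathcal G$. This property fails against an adaptive adversary.

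For $0\le t\le T'$, let $\pi_t$ be the final vector obtained by following the algorithm through round $t$ and the recursion \eqref{eq:linear} afterwards. Then $\pi_0=\tilde p_{T'}$ and $\pi_{T'}=\bar p_{T'}$. Condition on $\mathcal G$, on the seeds of level $j$ before round $t$, and on $\omega_{t+1},\dots,\omega_{T'}$. If $j_t\ne j$, then $\pi_t=\pi_{t-1}$. If $j_t=j$, the two processes leave round $t$ at
\[
p_t+4Z_t\cdot\frac{\zeta\sqrt{N_t}}{\gamma\lambda_t}e_t\qquad\text{and}\qquad p_t+\omega_tm_t\cdot\frac{\zeta\sqrt{N_t}}{\gamma\lambda_t}e_t ,
\]
and then undergo the same complex affine map, which is fixed by the conditioning. Thus $\pi_t=a+4Z_tb$ and $\pi_{t-1}=a+\omega_tm_tb$ for fixed $a,b\in\C^d$. Under the conditioning, $m_t$ is fixed, $Z_t$ still has the density of Lemma \ref{lem:explore}, and $\omega_t$ keeps its law.

The function $\varphi(z)=\ln(1+\|a+zb\|_{T'}^2)$ is continuous. It is subharmonic, being the logarithm of a sum of squared moduli of holomorphic functions. Lemma \ref{lem:phase} therefore shows that $\E\ln(1+\|\pi_t\|_{T'}^2)$ is nondecreasing in $t$, which proves \eqref{eq:compare}.

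\emph{Step 3: the Gaussian inputs find the comparator.} Let $\Delta_t=Q_t-Q_{t-1}$, with $Q_0=0$. Then $0\preceq\Delta_t\preceq Q_t$ and $\sum_tv^\top\Delta_tv=q$. Define row vectors $\ell_t$ and a polynomial $f$ by
\[
\ell_t(z)\triangleq v^\top U_{T'}(z)\cdots U_t(z),\qquad f(z)\triangleq\frac1q\sum_t\ell_t(z)\Delta_tv .
\]
The matrices $B_t$ do not involve the state of level $j$. So $(B_t)_t$, $\zeta$ and $(g_t)_t$ are mutually independent. Given the first two, $v^\top\tilde p_{T'}=\sum_t\ell_t(\zeta)g_t$ is a circular Gaussian. By the Cauchy--Schwarz inequality, its variance satisfies
\[
\frac1{dT}\sum_t\ell_t(\zeta)Q_t\ell_t(\zeta)^*\ge\frac1{dT}\sum_t\ell_t(\zeta)\Delta_t\ell_t(\zeta)^*\ge\frac q{dT}|f(\zeta)|^2 .
\]
We also have $\|x\|_{T'}^2\ge|v^\top x|^2/q$ for all $x$, and $\E\ln|g|^2\ge-1$ for $g\sim\mathcal{CN}(0,1)$. Hence \eqref{eq:compare} implies
\begin{equation}\label{eq:low}
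\E\ln\bar N_{T'}\ge2\,\E\ln|f(\zeta)|-\Lambda-1 .
\end{equation}

\emph{Step 4: interpolation.} The polynomial $f$ is independent of $\zeta$, has bounded degree and coefficients, and satisfies $f(0)=1$. The preconditioner cancels in its derivative:
\[
f'(0)=\frac1q\sum_tv^\top B_tQ_t^{-1}\sum_{s\le t}\Delta_sv=\frac1q\sum_tv^\top B_tv .
\]
By \eqref{eq:rj}, $\E f'(0)=r_{j-1}/q$.

Fix $y\in\R$. Set $x_0'=0$, $x_t=x_{t-1}'+\Delta_tv$ and $x_t'=U_t(\ii y)x_t$, so that $f(\ii y)=v^\top x_{T'}'/q$. We have $\|x_1\|_1^2=v^\top\Delta_1v$. For $t\ge2$,
\[
\|x_t\|_t^2=\max_{w\in\C^d}\big\{(2\re w^*x_{t-1}'-w^*Q_{t-1}w)+(2\re w^*\Delta_tv-w^*\Delta_tw)\big\}\le\|x_{t-1}'\|_{t-1}^2+v^\top\Delta_tv .
\]
Now let $w=Q_t^{-1}x_t$. The cross term in $\E_t\|x_t'\|_t^2$ is $2\re(\ii y\,w^*A_tw)=0$. By \eqref{eq:eig} and $|\omega_t|=2$,
\[
\E_t\|B_tw\|_t^2=\frac4\gamma\sum_{(\lambda,e)}\frac{\|e\|_t^2}\lambda|e^\top A_tw|^2\le\frac{4d\Lambda}\gamma|A_tw|^2\le\frac{16d\Lambda}\gamma\|x_t\|_t^2 .
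\]
Thus $\E_t\|x_t'\|_t^2\le(1+16d\Lambda y^2/\gamma)\|x_t\|_t^2$. By induction, $\E\|x_{T'}'\|_{T'}^2\le qe^{Sy^2}$ with $S=16d\Lambda\sigma^2$, and so $\E|f(\ii y)|^2\le e^{Sy^2}$. Since $\eta^2S=16\Lambda/d\le8\Lambda$, Lemma \ref{lem:growth} and \eqref{eq:low} give
\[
\E\ln\bar N_{T'}\ge2\eta\,r_{j-1}/q-\tfrac{16}3\Lambda-\Lambda-1 .
\]
Because $\bar N_{T'}\ge1$, this remains true with $(r_{j-1})_+$ in place of $r_{j-1}$. Comparing with \eqref{eq:up}, we get $2\eta\big(r_j-r_{j-1}+(r_{j-1})_+/q\big)\le30\Lambda$, which is the claim.
\end{proof}

\begin{corollary}[Regret of the Stack]\label{cor:stack}
The expected regret of Algorithm \ref{algo:corr} against $vv^\top$ is at most
\[
\big((1-1/q)^J+J\gamma\big)(r_0)_++15Jd\sigma\Lambda .
\]
\end{corollary}
\begin{proof}
Since $q\ge1$, Lemma \ref{lem:level} gives $(r_j)_+\le(1-1/q)^j(r_0)_++15jd\sigma\Lambda$ by induction. By Lemma \ref{lem:explore}, the expected regret equals
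\[
(1-J\gamma)r_J+\gamma\sum_{j=1}^J\big(\tfrac14r_j+\tfrac14r_0+\tfrac12r_{j-1}\big),
\]
and the bound follows.
\end{proof}

The stack makes little progress when $q$ is large. The bonus $H_t-H_{t-1}$ in Algorithm \ref{algo:main} ensures that in this case there is no regret to remove.

\begin{lemma}[Small Preconditioner or Nonpositive Regret]\label{lem:dichotomy}
Run Algorithm \ref{algo:main} with the parameters \eqref{eq:param}, and assume $\mu d\le1/2$. Fix a unit vector $v$ and define $r_0$ and $q$ by \eqref{eq:r0}. With probability at least $1-3/(dT)$, either $r_0\le0$, or both $r_0\le512d^{3/2}\sigma\Lambda^2$ and $q\le129$.
\end{lemma}
\begin{proof}
In this proof $\E_t$ conditions on the rounds before $t$. Write $\|G\|_{P}=\|P^{1/2}GP^{1/2}\|_F$. In an exploration round, $sy_t$ has mean $e^\top M_te'$ given $(e,e')$, so $\E_t\hat M_t=M_t$. Using $\lambda,\lambda'\ge\mu$ and $\gamma\mu=1/\sigma$, and summing over the pairs $(e,e')$, we get for every fixed symmetric $X$
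\begin{equation}\label{eq:est}
\|\hat M_t\|_{P_t}\le\sigma,\qquad\E_t\|\hat M_t\|_{P_t}^2\le\frac{d^2}\gamma,\qquad\E_t\ip{\hat M_t}X^2\le\frac1\gamma\|X\|_{P_t^{-1}}^2 .
\end{equation}
Let $U=(1-\mu d)vv^\top+\mu I$ and $h_t=\ip{H_t}U$. The sequence $h_t$ is predictable and nondecreasing. It satisfies $h_0=d$ and $h_t\ge\ip{P_t^{-1}}U$.

\emph{Mirror descent.} Let $E_t=P_t^{1/2}(H_t-H_{t-1})P_t^{1/2}$. By Lemma \ref{lem:max}, $H_T\preceq(d+T/\mu)I$. Since $1/\mu\le\sqrt T$, the same lemma gives $\sum_t\tr E_t\le2d\Lambda$. The eigenvalues $a_k$ of $P_t^{1/2}G_tP_t^{1/2}$ satisfy $|a_k|\le\kappa\sigma+1/4\le1/2$. Hence
\[
\sup_{P\succ0}\big\{\ip{G_t}{P-P_t}-D(P,P_t)\big\}=\sum_k\big(-\ln(1-a_k)-a_k\big)\le\|G_t\|_{P_t}^2\le2\kappa^2\|\hat M_t\|_{P_t}^2+\tfrac18\tr E_t .
\]
Optimality of $P_{t+1}$ gives $\ip{G_t}{U-P_{t+1}}\le D(U,P_t)-D(U,P_{t+1})-D(P_{t+1},P_t)$. Add the previous inequality at $P=P_{t+1}$ and sum over $t$. Since $D(U,P_1)=-\ln\det(dU)\le d\Lambda$, we obtain
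\[
\kappa\sum_t\ip{\hat M_t}{U-P_t}+\frac{h_T-d}4\le d\Lambda+\frac38\sum_t\tr E_t+2\kappa^2\sum_t\|\hat M_t\|_{P_t}^2 .
\]
By \eqref{eq:est}, the variables $\|\hat M_t\|_{P_t}^2/\sigma^2$ lie in $[0,1]$ and have conditional means at most $d^2/T$. So the exponential of their sum has mean at most $e^{2d^2}$, and the sum is at most $2d^2+\Lambda$ with probability at least $1-e^{-\Lambda}$. On that event the last term above is at most $d\Lambda$, and
\begin{equation}\label{eq:omd}
\kappa\sum_t\ip{\hat M_t}{U-P_t}\le3d\Lambda-h_T/4 .
\end{equation}

\emph{Estimation error.} Consider the martingale differences
\[
Y_t\triangleq\ip{(1-\xi_t)M_t-(1-\gamma)\hat M_t}{U-P_t}/h_t .
\]
We have $\|U-P_t\|_{P_t^{-1}}\le\ip{P_t^{-1}}U+\sqrt d\le2h_t$, and at most one of $1-\xi_t$ and $\hat M_t$ is nonzero. So \eqref{eq:est} gives $|Y_t|\le2\sigma$ and $\sum_t\E_tY_t^2\le T(1+4/\gamma)\le5\sigma^2$. Freedman's inequality \cite{Fre75} then gives, for $a>0$,
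\[
\mathbb P\Big(\max_{k\le T}\Big|\sum_{t\le k}Y_t\Big|\ge a\Big)\le2\exp\Big(-\frac{a^2}{10\sigma^2+4\sigma a/3}\Big).
\]
For $a=4\sigma\Lambda$ this is at most $2e^{-\Lambda}$. Outside this event, summation by parts yields
\[
\sum_th_tY_t\le8\sigma\Lambda h_T\le\frac{h_T}{16\kappa}.
\]

Finally, $\ip{M_t}{vv^\top-U}\le2\mu d$, and $\mu T=\sigma$. With \eqref{eq:omd} and $\gamma\le1/2$, we get with probability at least $1-3e^{-\Lambda}$
\[
\kappa r_0\le2\kappa d\sigma+\frac{h_T}{16}+(1-\gamma)\Big(3d\Lambda-\frac{h_T}4\Big)\le4d\Lambda-\frac{h_T}{16}.
\]
Thus $r_0\le4d\Lambda/\kappa=512d^{3/2}\sigma\Lambda^2$. If $r_0>0$, then $h_T\le64d\Lambda$. Since $U\succeq vv^\top/2$, this gives $q\le1+2h_T/(d\Lambda)\le129$.
\end{proof}

\section{Conclusion}
At long horizons, the minimax pseudo-regret on the spectrahedron and on the nuclear norm ball is $\tilde\Theta(d^{5/4}\sqrt T)$ against oblivious adversaries. This is a factor $d^{1/4}$ below the adaptive rate. The lower bound uses i.i.d.\ gains, so on these sets arbitrary fixed sequences are no harder than i.i.d.\ ones, up to logarithmic factors.

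A description of linear bandits through the geometry of the action set therefore needs two complexity measures, one for each adversary. The usual mirror descent analysis cannot capture the oblivious one. We have not determined $\Robl(\cK)$ for general $\cK$, nor the largest possible ratio $\Rad/\Robl$. The oblivious rate for gains of bounded rank, high-probability bounds and the exact logarithmic factors are also left open.

\appendix
\section{Proof of the Lower Bounds}\label{app:lower}
We prove Theorem \ref{th:lower}. In both constructions, the adversary first draws a Gaussian parameter, which determines a comparator in $\cS_d$. It then uses the gains
\[
M_t=\tfrac12I+\nu\big(F_t+z_tI+\Gamma_t/\sqrt d\big),\qquad\nu=\frac1{C_1\Lambda}.
\]
Here $F_t$ is a symmetric signal, $C_1$ is a large universal constant, and $z_t$ and the entries of $\Gamma_t$ are independent standard Gaussians. The adversary's rule will not depend on the player's strategy. So it suffices to bound the regret, averaged over the parameter, of every deterministic player. We extend the player arbitrarily to observations outside $[-1,1]$.

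\paragraph{Truncation.}
Our signals satisfy $\mathbb P(\|F_t\|>x)\le Ce^{-cx}$. By standard Gaussian tail bounds, the probability that some $\|M_t\|$ exceeds $1$ is at most $CTe^{-c/\nu}$. Replace each such $M_t$ by $0$, which gives a valid adversary. By the Cauchy--Schwarz inequality, the expected regret changes by at most $CT^2e^{-c/\nu}$, with a smaller $c$. We call terms of this size \emph{negligible}. For $C_1$ large enough they are below any prescribed multiple of $\nu$, whereas the lower bounds below are at least $c\nu$. We may therefore work with the untruncated gains.

\paragraph{Observations.}
Let $X_t$ be the action and $\cH_t$ the history after round $t$. Set $k_t=1-\tr X_t\in[0,2]$, which vanishes on $\cS_d$. The regret against a comparator $X\in\cS_d$ is
\begin{equation}\label{eq:reg}
\tfrac12\sum_tk_t+\nu\sum_t\ip{F_t}{X-X_t}.
\end{equation}
Up to a known affine map, the player observes $\ip{F_t}{X_t}$ plus Gaussian noise of variance $\rho_t^2=(\tr X_t)^2+\|X_t\|_F^2/d$. Rounds with $X_t=0$ carry no information, and we use the convention $0/0=0$. We have
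\begin{equation}\label{eq:cases}
\rho_t^{-2}\le4\quad\text{if }k_t\le\tfrac12,\qquad\qquad\|X_t\|_F^2/\rho_t^2\le d\le2dk_t\quad\text{if }k_t>\tfrac12 .
\end{equation}
The next lemma, in which $\mathcal I$ denotes mutual information, is a standard use of the logarithmic Sobolev inequality; see \cite{ALPC19}.

\begin{lemma}[Information Bound]\label{lem:info}
Let $\vartheta$ have independent $\mathcal N(0,1/m)$ coordinates. Suppose that $F_t$ is a quadratic polynomial in $\vartheta$ whose coefficients are bounded functions of $\cH_{t-1}$. Then
\[
\mathcal I(\vartheta;\cH_T)\le\frac1{2m}\,\E\sum_t\frac{|\nabla_\vartheta\ip{F_t}{X_t}|^2}{\rho_t^2}.
\]
\end{lemma}
\begin{proof}
The Gaussian logarithmic Sobolev inequality \cite{Gro75} for the prior $\pi$ states that $\mathrm{KL}(\pi'\|\pi)\le\frac1{2m}\E_{\pi'}|\nabla\ln\frac{d\pi'}{d\pi}|^2$. Apply it to the posterior and average over $\cH_T$. The gradient is $\sum_t\rho_t^{-1}n_t\nabla_\vartheta\ip{F_t}{X_t}$, where $n_t$ is the standardized noise. Its terms are martingale differences, so their second moments add.
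\end{proof}

\paragraph{Oblivious adversary.}
Following the idea of \cite{RH26}, we penalize the distance to the graph of a hidden linear map. Let $m=\lfloor(d-1)/2\rfloor\ge d/4$ and
\[
\epsilon=\tfrac1{10}\min\{1,\ (m^2/T)^{1/3},\ m^{5/4}/\sqrt T\},\qquad\delta=\min\{1,\epsilon\sqrt m\}.
\]
Write $w\in\R^d$ as $(w_0,w_1,w_2)\in\R\times\R^m\times\R^m$, with one unused coordinate if $d$ is even. Let $\theta\in\R^m$ and $\Theta\in\R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries. Define $F_t=F$ by
\[
w^\top Fw=\epsilon\,w_0\,\theta^\top w_1-\delta|Lw|^2,\qquad Lw=w_2-\Theta w_1 .
\]
The comparator $X$ is the projector onto $w=(1,\theta,\Theta\theta)$. By the Cauchy--Schwarz inequality,
\[
\E\ip FX=\epsilon\,\E\frac{|\theta|^2}{|w|^2}\ge\epsilon\frac{(\E|\theta|)^2}{\E|w|^2}\ge\frac{2\epsilon}{3\pi}\ge\frac\epsilon5 .
\]

Split the symmetric part of $X_t$ into its positive and negative parts, $X_t^{\mathrm s}=X_t^+-X_t^-$. Then $\tr X_t^+\le1$ and $\tr X_t^-\le k_t/2$. Let $b_t=b_t^+-b_t^-$ be the corresponding $(w_1,w_0)$ blocks. We have $|b_t|\le\|X_t\|_F\le1$ and $\ip F{X_t}=\epsilon\,\theta^\top b_t-\delta\ip{L^\top L}{X_t^{\mathrm s}}$. Let $V$ be the $(w_1,w_1)$ block of $\sum_tX_t^+$, and set
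\[
\Psi\triangleq\sum_t\ip{L^\top L}{X_t^+},\qquad Y\triangleq\E\Big[\Psi+d\|L\|^2\sum_tk_t\Big].
\]

We first bound the information about $\Theta$. The gradient of $\ip F{X_t}$ in $\Theta$ has squared norm at most $4\delta^2\|LX_t^{\mathrm s}\|_F^2$. The quantity $\|LX_t^{\mathrm s}\|_F^2$ is at most $\ip{L^\top L}{X_t^+}+\|L\|^2k_t/2$, and also at most $\|L\|^2\|X_t\|_F^2$. Apply Lemma \ref{lem:info} conditionally on $\theta$, and use \eqref{eq:cases} and the independence of $\theta$ and $\Theta$:
\[
\mathcal I(\Theta;\cH_T)\le\mathcal I(\Theta;\cH_T\mid\theta)\le8\delta^2Y/m\le8\epsilon^2Y .
\]
For a fixed history, $\Psi$ is a nonnegative quadratic polynomial in $\Theta$ with quadratic part $\tr(\Theta V\Theta^\top)$. So the integral of $e^{-4\epsilon^2\Psi}$ under the prior is at most $\det(I+8\epsilon^2V/m)^{-m/2}$. The Donsker--Varadhan inequality $\mathrm{KL}(\pi'\|\pi)\ge\E_{\pi'}g-\ln\E_\pi e^g$, with $g=-4\epsilon^2\Psi$, gives
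\begin{equation}\label{eq:logdet}
\frac m2\,\E\ln\det(I+8\epsilon^2V/m)\le\mathcal I(\Theta;\cH_T)+4\epsilon^2\E\Psi\le12\epsilon^2Y .
\end{equation}

We now turn to $\theta$. Given $(\cH_T,\Theta)$, it is Gaussian with some mean $\hat\theta$ and covariance $(I+S)^{-1}/m$, where $S=\frac{\epsilon^2}m\sum_tb_tb_t^\top/\rho_t^2$. Hence
\[
\E|\hat\theta|^2=\tfrac1m\E\tr\big(S(I+S)^{-1}\big)\le\tfrac1m\E\ln\det(I+S).
\]
Since $X_t^+\succeq0$ has trace at most one, $b_t^+(b_t^+)^\top$ is dominated by the $(w_1,w_1)$ block of $X_t^+$. Also $|b_t^-|\le k_t/2$. By \eqref{eq:cases}, $\sum_tb_tb_t^\top/\rho_t^2\preceq8V+V'$ for some $V'\succeq0$ with $\tr V'\le2d\sum_tk_t$. Thus
\[
\ln\det(I+S)\le\ln\det(I+8\epsilon^2V/m)+\frac{2\epsilon^2d}m\sum_tk_t .
\]
With \eqref{eq:logdet} and $\|L\|\ge1$, we get $\E|\hat\theta|^2\le26\epsilon^2Y/m^2$. Therefore $\E\,\theta^\top b_t=\E\,\hat\theta^\top b_t\le6\epsilon\sqrt Y/m$.

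By \eqref{eq:reg}, the expected regret divided by $\nu$ is at least
\[
\frac{\epsilon T}5+\Big(\delta Y-\frac{6\epsilon^2T}m\sqrt Y\Big)+\E\sum_tk_t\Big(\frac1{2\nu}-2\delta d\|L\|^2\Big).
\]
The middle term is at least $-9\epsilon^4T^2/(m^2\delta)\ge-\epsilon T/10$. The last term vanishes on $\cS_d$. On $\cB_d$ with $T\ge d^{11/2}$ we have $\delta d\le1$. The negative part of the last term is then negligible, because $\|L\|^2=1+\|\Theta\|^2$ has an exponential tail. So the regret is at least $\nu\epsilon T/10$ up to negligible terms, as required.

\paragraph{Adaptive adversary.}
For $d<16$ the claim follows from the oblivious bound, so let $d\ge16$. As in \cite{BOS26}, the adversary withdraws the reward from the directions that the player has found. Let $v\sim\mathcal N(0,I/d)$ and $\epsilon=\frac1{50}\min\{1,d^{3/2}/\sqrt T\}$. Define recursively
\[
\Sigma_t=\E[vv^\top\mid\cH_{t-1}],\qquad F_t=\epsilon\,\Pi_tvv^\top\Pi_t,
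\]
where $\Pi_t$ projects onto the eigenspaces of $\Sigma_t$ with eigenvalue at most $8/d$. By Bayes' formula, $\Sigma_t$ is a function of the history that does not depend on the player's strategy.

Let $K=\E\sum_tk_t$ and $\mathcal I=\mathcal I(v;\cH_T)$. The gradient of $\ip{F_t}{X_t}$ in $v$ is $2\epsilon\Pi_tX_t^{\mathrm s}\Pi_tv$. Given $\cH_{t-1}$, its second moment is at most $32\epsilon^2\|X_t\|_F^2/d$. Lemma \ref{lem:info} and \eqref{eq:cases} give
\[
\mathcal I\le\frac{16\epsilon^2}{d^2}(4T+2dK).
\]
Gaussians maximize entropy for a given second moment. So the divergence of the posterior at time $t-1$ from the prior is at least $\frac12\sum_k(x_k-1-\ln x_k)$, where $x_k$ are the eigenvalues of $d\Sigma_t$. Each summand is nonnegative, and $x-1-\ln x\ge x/2$ for $x\ge8$. It follows that $\E|v-\Pi_tv|^2\le4\mathcal I/d$.

The comparator $X=vv^\top/|v|^2$ satisfies
\[
\ip{F_t}X=\epsilon|\Pi_tv|^4/|v|^2\ge\epsilon\big(|v|^2-2|v-\Pi_tv|^2\big),
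\]
so $\E\ip{F_t}X\ge\epsilon(1-8\mathcal I/d)$. The player has $\E\ip{F_t}{X_t}=\epsilon\,\E\ip{\Pi_t\Sigma_t\Pi_t}{X_t}\le8\epsilon/d\le\epsilon/2$. By \eqref{eq:reg}, the expected regret divided by $\nu$ is at least
\[
\frac K{2\nu}+\epsilon T\Big(\frac12-\frac{128\epsilon^2}{d^3}(4T+2dK)\Big)\ge\frac{\epsilon T}4+K\Big(\frac1{2\nu}-\epsilon d\Big).
\]
On $\cS_d$ we have $K=0$. On $\cB_d$ with $T\ge d^{11/2}$ we have $\epsilon d\le1\le1/(2\nu)$. In both cases the regret, averaged over $v$, is at least $\nu\epsilon T/4$, and truncation changes it by a negligible term. Fixing a value of $v$ that attains the average gives an adaptive adversary and a deterministic comparator, so the bound applies to the pseudo-regret. \qed

\end{document}
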